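\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\V{\mathcal{V}}
\def\one{\mathbf{1}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}[1]{\langle #1\rangle}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theenumi}{\roman{enumi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp Accuracy--Latency Laws for Decision Making Queues\\ with Task Switching and a Small Latency Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

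\begin{abstract}
We study an operator who receives a Poisson stream of decision making tasks, gathers evidence on them, and pays a penalty $c$ per unit time for each undecided task. She may switch among tasks at no cost and decide any of them at any time. Under regularity conditions on a single task, we determine the least loss over all nonanticipating policies as $c\to0$, with its exact leading constant. If the time demanded by a task varies smoothly with the price of time, the loss has order $c^{2/3}$ and the constant involves the first zero of the Airy function. If this demand jumps across the capacity of the operator, the loss has order $c\log(1/c)$. In both cases an asymptotically optimal policy screens new tasks and keeps hard ones in reserve. The conditions hold for the drift diffusion model at every arrival rate, and for a sigmoidal performance function at every arrival rate but one. In the drift diffusion model, finishing each task before starting the next is asymptotically optimal only when the two hypotheses are equally likely, and it can multiply the loss by an arbitrarily large factor.
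\end{abstract}

\section{Introduction}\label{sec:intro}

An operator who reviews surveillance feeds becomes more accurate by looking longer at each feed, and delays every other feed by doing so. She also learns while she looks. Some feeds become clear at once and others stay ambiguous. A decision support system therefore has to tell her both when to decide and which feed to look at next. The state of this control problem is the evidence on all pending tasks, and its dimension is unbounded. In this paper, we solve the problem to leading order when the latency penalty is small.

Decision making queues were introduced by Srivastava et al.~\cite{SCBL:10,SCLB:14}. Starting from models of human choice such as the drift diffusion model~\cite{BBMHC:06}, they describe a task by a sigmoidal performance function. They solve the static problems, and treat the dynamic queue by receding horizon optimization of its expected evolution. The optimal performance of the stochastic queue is not determined in~\cite{SCBL:10}. Hopp et al.~\cite{HIY:07} and Gupta et al.~\cite{GS:22} obtain structural properties of optimal policies in related models. Alizamir et al.~\cite{AVS:13} characterize the optimal policy for a server who runs a sequential test on one customer at a time. Elmachtoub et al.~\cite{EKT:26} choose priorities and service depths jointly, with depths that do not depend on the state of the queue.

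The order of magnitude of such trade-offs is known in several controlled queues. Berry et al.~\cite{BG:02} establish a square-root law between delay and excess transmission power, and Neely~\cite{MJN:09} shows that dropping packets makes the law logarithmic. Kim et al.~\cite{KR:18} find the corresponding cube-root loss in dynamic pricing and relate it to Brownian drift control, a problem also studied by Ata et al.~\cite{AHS:05}. Qu et al.~\cite{QV:26} prove both laws for an M/M/1 queue with controlled arrivals. For strictly concave rewards, their bounds on the queue length differ by a factor $\sqrt{56}$. None of these models has evidence that evolves within a job.

We allow every nonanticipating policy, and we obtain exact constants. Arrivals are Poisson, switching is free, and a task retains its evidence while it waits. Let $L^*(c)$ be the least loss per task at penalty rate $c$, measured from the best accuracy that the capacity of the operator permits. Our contributions, all in the limit $c\to0$, are:
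\begin{enumerate}
\item For tasks with a smooth demand for time (conditions (S1)--(S3)), we prove that
\[
L^*(c)\sim a\Big(\frac{\sigma^4}{2\kappa}\Big)^{1/3}\Big(\frac{c}{\Lambda}\Big)^{2/3}.
\]
Here $-a=-2.3381\ldots$ is the first zero of the Airy function, and $\sigma,\kappa,\Lambda$ are computed from the stopping problem of one task. An explicit policy attains this value.
\item For tasks whose demand jumps across the capacity (conditions (J1)--(J2)), we prove that $L^*(c)\sim c\log(1/c)/(\lambda\log(1/z))$, where $\lambda$ is the arrival rate and $z$ is again computed from one task. The two laws cover the stochastic sigmoidal queue of~\cite{SCBL:10} at every arrival rate but one.
\item For the drift diffusion model with prior probability $\pi_0$, in normalized time units, we show that
\[
\Lambda=1+2\lambda(2\pi_0-1)\log\frac{\pi_0}{1-\pi_0}.
\]
The best policy that finishes each task before starting the next has asymptotically $\Lambda^{2/3}$ times the optimal loss.
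\end{enumerate}

Two ideas behind these results are classical. One is to store the workload where it is cheapest to hold~\cite{GPK:74,JMH:88}. The other is the logarithmic transformation that solves quadratic drift control; the diffusion it produces here is that of Ferrari et al.~\cite{FS:05}. Our work consists in proving that no use of the evidence on pending tasks can beat the resulting one-dimensional problem, and in attaining its value in the queue itself.

Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:setup} sets up the problem. Sections~\ref{sec:smooth} and~\ref{sec:jump} treat smooth and jumping demand. Section~\ref{sec:examples} verifies the conditions in three models, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{A single task with a price on time}

The evidence on a task is a right-continuous strong Markov process $X$ on a Polish space, whose time parameter is the attention given to the task. We write $\E_x$ for a start at $x$, and $\E$ for a start from the initial law $\nu$. A decision in state $x$ earns $g(x)\in[0,1]$, where $g$ is continuous. Typically $g(x)$ is the probability that the decision is correct. For a price $p>0$, define
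\[
V_p(x)=\sup_\tau\E_x[g(X_\tau)-p\tau],\qquad \tau_p=\inf\{t\ge0: V_p(X_t)=g(X_t)\}.
\]
We assume the usual conclusions of optimal stopping theory~\cite{PS:06}, which hold in all our examples: $V_p$ is continuous, $V_p(X_t)-pt$ is a supermartingale, and $\tau_p$ is optimal from every state.

We call $\E\tau_p$ the \emph{demand} for time at price $p$. The time $\tau_p$ is nonincreasing in $p$, and $-\E_x\tau_p$ is a subgradient of the convex function $p\mapsto V_p(x)$. Since $V_p\ge0$, we have $\E_x\tau_p\le1/p$. The Markov property then gives
\begin{equation}\label{eq:moments}
\E_x\tau_p^m\le m!/p^m\qquad\text{for all $x$ and all integers $m\ge1$.}
\end{equation}

\subsection{The Airy function}

Let $-a$ be the largest zero of $\Ai$, and set $v(y)=-\Ai'(y-a)/\Ai(y-a)$ for $y>0$. The equation $\Ai''(x)=x\Ai(x)$ gives
\begin{equation}\label{eq:riccati}
v'(y)=v(y)^2+a-y=\frac{1}{\Ai(y-a)^2}\int_{y-a}^\infty\Ai(x)^2\,dx>0 .
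\end{equation}
We have $v(y)\sim-1/y$ as $y\to0$, and $v(a)>0$. As $y\to\infty$, we have $v(y)\sim\sqrt y$ and $v'(y)\to0$.

\begin{lemma}[Truncated potential]\label{lem:H}
For each $\eta>0$ there is a convex function $H$ on $[0,\infty)$, with $H'$, $H''$ and $H'''$ bounded, such that $H''(y)-H'(y)^2+y\ge a-2\eta$ for all $y\ge0$.
\end{lemma}
\begin{proof}
Take $M\ge a$ with $v'\le\eta$ on $[M,\infty)$. Let $\chi$ be smooth, with values in $[0,1]$ and compact support, and equal to $1$ on $[0,M]$. Set $H'(y)=v(\eta)+\int_0^y v'(t+\eta)\chi(t)\,dt$. For $y\le M$ the expression equals $a-\eta$ by~\eqref{eq:riccati}. For $y>M$, use $0<H'(y)\le v(y+\eta)$ and $H''(y)\ge0\ge v'(y+\eta)-\eta$.
\end{proof}

\section{Problem setup}\label{sec:setup}

Tasks arrive at an initially empty queue as a Poisson process of rate $\lambda$. Task $j$ carries an independent copy $X_j$ of $X$. A \emph{policy} specifies the time $d_j$ at which task $j$ is decided and the attention $t_j(s)$ that it has received by time $s$. Each $t_j$ is nondecreasing and grows only while task $j$ is present. The total attention given in any interval is at most the length of the interval. We write $x_j(s)=X_j(t_j(s))$.

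Policies are nonanticipating in the following sense. There is a filtration $(\F_s)$ that records the arrivals, the actions and the evidence observed so far. Given $\F_s$, the unobserved continuations $X_j(t_j(s)+\cdot)$ of all tasks that have arrived are independent copies of $X$ started at $x_j(s)$. The future arrivals, with their evidence, form a fresh Poisson stream independent of these continuations and of $\F_s$. The operator may thus randomize, idle, share her attention, drop tasks and return to old tasks. A policy is \emph{sequential} if, at all times, at most one present task has received attention.

Let $R(s)$ be the total reward of the tasks decided by time $s$, and let $n(s)$ be the number of tasks present. Define the convex function
\[
\Psi(p)=\E V_p(X_0)+p/\lambda .
\]
We assume that $\Psi$ has a minimizer $\alpha>0$, which means that attention is scarce. We will see that $\Psi(\alpha)$ is the supremum of the achievable reward per task. The \emph{loss} of a policy at penalty rate $c>0$ is
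\[
L=\Psi(\alpha)-\liminf_{T\to\infty}\frac1{\lambda T}\,\E\Big[R(T)-c\int_0^Tn(s)\,ds\Big].
\]
Let $L^*(c)$ be its infimum over all policies, and $L^*_{\rm seq}(c)$ its infimum over sequential policies. The task model and $\lambda$ stay fixed as $c\to0$. The letter $C$ denotes positive constants that depend neither on $c$ nor on the policy.

Write $\V_p(s)=\sum_{j\text{ present}}V_p(x_j(s))$. Call time \emph{$p$-wasted} if it is idle or is spent on a task beyond that task's own $\tau_p$. Let $Q_p(T)$ be the $p$-wasted time in $[0,T]$.

\begin{lemma}[Price inequalities]\label{lem:price}
Under every policy, the following statements hold:
\begin{enumerate}
\item for $s,k\ge0$ and each $\F_s$-measurable price $p\in[\alpha/2,2\alpha]$,
\[
\E\Big[\sum_{j:\,s<d_j\le s+k}V_p(x_j(d_j))+\V_p(s+k)-\V_p(s)\;\Big|\;\F_s\Big]\le\lambda k\Psi(p);
\]
\item for $0<p<\alpha$, \ $\E R(T)\le\lambda T\Psi(\alpha)-(\alpha-p)\E Q_p(T)$.
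\end{enumerate}
\end{lemma}
\begin{proof}
If $m_j$ is a martingale of task $j$ on $[0,T]$, then nonanticipation gives $m_j(t_j(s))=\E[m_j(T)\mid\F_s]$ for $s\le T$, once the task has arrived. By the Doob--Meyer decomposition, a supermartingale of the task that is bounded on $[0,T]$ therefore remains a supermartingale on the clock $t_j(s)$.

For i), sum the supermartingales $V_p(x_j)-pt_j$ over the tasks. The arrivals in $(s,s+k]$ contribute $\lambda k\,\E V_p(X_0)$, and the attention spent is at most $k$. This proves the claim for each fixed $p$. Continuity in $p$ extends it to $\F_s$-measurable prices.

For ii), consider the process that equals $V_\alpha(X_t)-\alpha t$ up to time $\tau_p$, and $V_p(X_t)-\alpha\tau_p-p(t-\tau_p)$ afterwards. Since $g\le V_\alpha\le V_p$, the two expressions agree at $\tau_p$, so the process is a supermartingale. It dominates $g(X_t)-\alpha t+(\alpha-p)(t-\tau_p)^+$. Sum over the tasks that arrive by time $T$. Their total attention is $T$ minus the idle time, and the claim follows.
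\end{proof}

\section{Dynamic queue with smooth demand}\label{sec:smooth}

\subsection{Problem description}

Let $w(x)=\E_x\tau_\alpha$ be the expected remaining work of a task in state $x$. In this section we assume that, for some $\kappa,\delta>0$:
\begin{itemize}
\item[(S1)] $\E\tau_{\alpha+q}=1/\lambda-\kappa q+o(q)$ as $q\to0$;
\item[(S2)] $|\E_x\tau_{\alpha+q}-w(x)|\le C|q|$ for all $x$ and all $|q|\le\delta$;
\item[(S3)] $w$ attains its maximum $w^*$ at a state $x^*$, and a new task visits $x^*$ before time $\tau_{\alpha+\delta}$ with probability $\vartheta>0$.
\end{itemize}
Integrating the subgradients in (S1) and (S2) gives
\begin{equation}\label{eq:expansions}
\Psi(\alpha+q)-\Psi(\alpha)=\tfrac12\kappa q^2+o(q^2),\qquad 0\le V_{\alpha+q}-V_\alpha+qw\le Cq^2 .
\end{equation}
Define $\sigma^2=\E\tau_\alpha^2$ and $\Lambda=\lambda w^*\ge1$. Thus $\Lambda$ is the expected work left in the hardest task divided by that in a new task. The scales of the workload and of the loss are
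\begin{equation}\label{eq:scales}
\omega=\Big(\frac{\Lambda\sigma^4}{2\kappa c}\Big)^{1/3},\qquad
\varepsilon=\frac{\sigma^4}{2\kappa\omega^2}=\frac{c\,\omega}{\Lambda}=\Big(\frac{\sigma^4}{2\kappa}\Big)^{1/3}\Big(\frac c\Lambda\Big)^{2/3}.
\end{equation}

\subsection{Optimal policy}

The operator needs a stock of work in order not to run idle, and she pays for it by the number of tasks. She should therefore keep the stock in tasks of state $x^*$. Algorithm~\ref{algo:shelve} puts such tasks on a \emph{shelf} and sets the price from the size of the shelf. It uses the step $h=w^*/\omega$ and a large constant $b$ that does not depend on $c$. One pass through the algorithm is a \emph{round}.

\begin{algorithm}[ht]
\caption{Screen and shelve}\label{algo:shelve}
\begin{algorithmic}[1]
\STATE observe the number $N$ of shelved tasks, and set $Y=h(N+b)$
\STATE set $q=\min\{\delta,\ \sigma^2v(Y)/(\kappa\omega)\}$ and $p=\alpha+q$
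\STATE take a task from the shelf, process it until $\tau_p$, and decide it; if $N=0$, idle for an independent time with the same law
\STATE screen the new tasks in order of arrival until none is left: shelve a task at the moment it reaches $x^*$, if this happens before $\tau_{\alpha+\delta}$; otherwise decide it at $\tau_p$
\STATE go to step 1
\end{algorithmic}
\end{algorithm}

Let $S$ be the screening time of a task, and let $w_p=\E_{x^*}\tau_p$. The strong Markov property gives
\[
\lambda\E S=\lambda(\E\tau_p-\vartheta w_p)=1-\lambda\vartheta w^*+O(q).
\]
Decreasing $\delta$ does not decrease $\vartheta$. We may thus assume that $\delta<\alpha/2$, and that for $0<|q|\le\delta$ the load $\lambda\E S$ is bounded away from $1$ and $(1/\lambda-\E\tau_p)/q\in[\kappa/2,2\kappa]$. Since $v(y)\ge-C/y$, we have $q\ge-C/b$ with $C$ independent of $b$. Hence $|q|\le\delta$ when $b$ is large.

\begin{lemma}[One round]\label{lem:round}
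Consider a round with $N\ge1$ and price $p=\alpha+q$, where $|q|\le\delta$. Let $D$ be its duration, $\rho$ its reward and $J$ the number of tasks that it shelves. Put $m=\E J-1$ and $\varsigma^2=\sigma^2/(\vartheta w^{*2})$. All moments of $D$ and of the number of arrivals in the round are bounded uniformly in $q$, and $-m/q$ lies between two positive constants. Moreover, as $q\to0$,
\begin{gather}
\lambda\E D=\frac{1+o(1)}\vartheta,\qquad m=-\frac{\kappa q}{\vartheta w^*}(1+o(1)),\qquad \E(J-1)^2=\varsigma^2+o(1),\label{eq:round}\\
\E[\lambda\Psi(\alpha)D-\rho]=mV_\alpha(x^*)+\frac{\kappa q^2}{2\vartheta}(1+o(1)),\label{eq:roundloss}
\end{gather}
where the terms $o(1)$ are bounded on $|q|\le\delta$.
\end{lemma}
\begin{proof}
Let $F$ be the duration of step 3. The round is a busy period of a stable M/G/1 queue with initial work $F$ and service times $S_i$. It is longest when $q=-\delta$, and then it has all moments by~\eqref{eq:moments}. Wald's identity gives $\E D=w_p/(1-\lambda\E S)$ and $\E J=\lambda\vartheta\E D$. Hence $m=(\lambda\E\tau_p-1)/(1-\lambda\E S)$. This proves the claims on $\E D$ and $m$.

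Put $\xi_i=S_i+w_p\one\{i\text{ is shelved}\}$. By the strong Markov property, $\E\xi_i=\E\tau_p$ and $\E\tau_p^2=\E\xi_i^2+\vartheta\Var F$. Since $D=F+\sum_iS_i$, where the sum runs over the arrivals in the round,
\[
w_p(J-1)=(F-w_p)+\Big(\sum_i\xi_i-\lambda D\,\E\tau_p\Big)+(\lambda\E\tau_p-1)D .
\]
The middle term is a compensated compound Poisson process at a stopping time. It has mean zero given $F$, and second moment $\lambda\E D\,\E\xi_i^2$. The last term is $O(q)$ in $L^2$. Thus $w_p^2\E(J-1)^2=\E\tau_p^2/\vartheta+o(1)$. Finally $\E\tau_p^2\to\sigma^2$, by monotonicity, (S1) and~\eqref{eq:moments}.

The reward of a screening minus $pS$ has mean $\E V_p(X_0)-\vartheta V_p(x^*)$. The corresponding mean for step 3 is $V_p(x^*)$. Wald's identity therefore yields
\begin{equation}\label{eq:reward}
\E\rho=\lambda\Psi(p)\,\E D-mV_p(x^*).
\end{equation}
Inserting~\eqref{eq:expansions} and~\eqref{eq:round} gives~\eqref{eq:roundloss}.
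\end{proof}

\begin{lemma}[Loss of the algorithm]\label{lem:upper}
For each sufficiently large fixed $b$, the loss of Algorithm~\ref{algo:shelve} is at most $(a+o(1))\varepsilon$ as $c\to0$.
\end{lemma}
\begin{proof}
The shelf size is a Markov chain with $N'=N+(J-1)+\one\{N=0\}$. It can reach $0$ from every state, its drift is uniformly negative for large $N$, and its steps have bounded moments of all orders. It is therefore positive recurrent, and its stationary law has all moments. We take $N$ stationary. The drift of each polynomially bounded function of $N$ then has mean zero.

By Lemma~\ref{lem:round}, $|m|\le Ch(Y^{-1}+Y^{1/2})$ everywhere, and $m\le-h/C$ for $Y\ge a$. Also,
\begin{equation}\label{eq:drift}
m=-\varsigma^2h\,v(Y)(1+o(1))\qquad\text{as }q\to0 .
\end{equation}

\emph{Step 1: two moment bounds.} The drift of $Y^3$ is at most $3hY^2m+Ch^2(1+Y)\le h^2(C-Y^2/C)$. Hence $\E Y^2\le C$.

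Next consider $Y^{-1/2}$. The extra step at $N=0$ only decreases this function. Since $J-1\ge-1$ and $Y\ge hb$, Taylor's formula bounds its drift by
\[
-\tfrac12Y^{-3/2}hm+\tfrac38(1-1/b)^{-5/2}\,Y^{-5/2}h^2\,\E[(J-1)^2\mid N].
\]
Choose $y_0$ small and $b$ large. For $Y\le y_0$, the number $|q|$ is then small and $Yv(Y)$ is close to $-1$. By~\eqref{eq:round} and~\eqref{eq:drift}, the bound is at most $-\varsigma^2h^2Y^{-5/2}/16$, because $-\frac12+\frac38<-\frac1{16}$. For $Y>y_0$ it is at most $Ch^2$. Therefore
\begin{equation}\label{eq:UI}
\E[Y^2+Y^{-5/2}]\le C,\qquad\text{and so}\qquad \P(N=0)\le Ch^{5/2}=o(\varepsilon).
\end{equation}
In particular $Y$ and $v(Y)^2$ are uniformly integrable, and $q\to0$ in probability.

\emph{Step 2: the constant.} Let $\chi$ be a smooth cutoff that equals $1$ on $[2/M,M]$, vanishes outside $[1/M,2M]$, and satisfies $|\chi'(y)|\le C/y$ with $C$ independent of $M$. Let $G'=v\chi$. For fixed $M$, the drift of $G(Y)$ is
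\[
\tfrac12\varsigma^2h^2\big(G''(Y)-2v(Y)G'(Y)+o(1)\big),
\]
uniformly in $N$. Hence $\E(G''-2vG')(Y)\to0$. By~\eqref{eq:riccati}, $G''-2vG'=\chi\,(a-y-v^2)+\chi'v$. This differs from $a-y-v^2$ by at most $C(y^{-2}+y)\one\{y\notin[2/M,M]\}$, whose mean is $O(M^{-1/2})$ by~\eqref{eq:UI}. Letting $M\to\infty$, we obtain $\E[Y+v(Y)^2]\to a$.

\emph{Step 3: the loss.} A round with $N=0$ forgoes a reward of at most $1$. Stationarity gives $\E m=-\P(N=0)\le0$, and $\kappa q^2/2\le\varepsilon v(Y)^2$ by the choice of $q$. Thus~\eqref{eq:roundloss} and~\eqref{eq:UI} give
\[
\E[\lambda\Psi(\alpha)D-\rho]\le(\varepsilon/\vartheta)(\E v(Y)^2+o(1)).
\]
During a round, $n(s)$ is at most $N$ plus the number of arrivals in the round. Since $cN\le\lambda\varepsilon Y$, the mean penalty of a round is at most $c\,\E[ND]+Cc\le(\varepsilon/\vartheta)(\E Y+o(1))$. By the renewal reward theorem, the loss is the sum of these two means divided by $\lambda\E D$, and $\lambda\E D\to1/\vartheta$.
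\end{proof}

We now show that no policy does better. The main point is that a policy with small loss cannot suppress the fluctuations of the expected remaining work, however it uses the evidence.

\begin{lemma}[Lower bound]\label{lem:lower}
As $c\to0$, $L^*(c)\ge(a-o(1))\varepsilon$.
\end{lemma}
\begin{proof}
Since $a<3$, it suffices to consider a policy with loss $L\le3\varepsilon$. Put $k=\omega^{3/2}$, and write $\Delta\xi(s)=\xi(s+k)-\xi(s)$ for a process $\xi$. Define
\[
Z(s)=\sum_{j\text{ present}}w(x_j(s)),\qquad Y(s)=Z(s)/\omega .
\]
The only property of $\Lambda$ that we use is
\begin{equation}\label{eq:storage}
Z\le\Lambda n/\lambda+C.
\end{equation}

\emph{Step 1: time averages.} Lemma~\ref{lem:price} gives $\E R(T)\le\lambda T\Psi(\alpha)$, so $\limsup T^{-1}\int_0^T\E n\,ds\le3\lambda\varepsilon/c\le C\omega$. We can therefore choose $T_i\to\infty$ along which $\int_{T_i}^{T_i+k}\E n\,ds$ is bounded. Write $\avg\xi=\lim_iT_i^{-1}\int_0^{T_i}\E\xi(s)\,ds$, passing to a subsequence so that all limits used below exist. Then $\avg{\Delta\xi}=0$ whenever $\E|\xi(s)|\le C(1+\E n(s))$. Since $R$ is nondecreasing,
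\begin{equation}\label{eq:L}
L\ge\Psi(\alpha)-\frac{\avg{\Delta R}}{\lambda k}+\frac{c\avg n}\lambda,\qquad \avg n\le C\omega .
\end{equation}

Let $\sum'$ denote a sum over the tasks decided in $(s,s+k]$, evaluated at their final states. Lemma~\ref{lem:price} at $p=\alpha$ and~\eqref{eq:L} give $\avg{\sum'(V_\alpha-g)}\le3\lambda k\varepsilon$. Also $\avg{\sum'1}=\lambda k$, because $\avg{\Delta n}=0$. By~\eqref{eq:expansions}, $g\le V_{\alpha+1/\omega}\le V_\alpha-w/\omega+C/\omega^2$. Hence $w\le\omega(V_\alpha-g)+C/\omega$, and
\begin{equation}\label{eq:early}
\avg{\textstyle\sum'w}\le Ck/\omega .
\end{equation}

\emph{Step 2: fluctuations of $Z$.} Let $\hat\tau_j(t)$ be the first time $t'\ge t$ at which $X_j(t')$ lies in $\{V_\alpha=g\}$. It is nondecreasing in $t$, and $\hat\tau_j(0)$ is a copy of $\tau_\alpha$. Put $r_j(s)=\hat\tau_j(t_j(s))-t_j(s)$ and $\hat Z(s)=\sum_{j\text{ present}}r_j(s)$. Given $\F_s$, the $r_j(s)$ are independent, with means $w(x_j(s))$ and bounded variances. Therefore
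\begin{equation}\label{eq:Zhat}
\E\hat Z(s)=\E Z(s),\qquad \E|\hat Z(s)-Z(s)|\le C\sqrt{\E n(s)} .
\end{equation}
Let $I(s)=s-\sum_jt_j(s)$ be the idle time. On every sample path,
\begin{gather*}
\hat Z(s)=\Big(\sum_{j\text{ arrived}}\hat\tau_j(0)-s\Big)+U^+(s)-U^-(s),\\
U^+(s)=I(s)+\sum_{j\text{ arrived}}\big(\hat\tau_j(t_j(s))-\hat\tau_j(0)\big),\qquad U^-(s)=\sum_{j\text{ decided}}r_j(d_j),
\end{gather*}
and both $U^+$ and $U^-$ are nondecreasing.

Let $\Gamma(s)$ be the increment over $(s,s+k]$ of the term in large parentheses. It is independent of $\F_s$. By (S1) it is a centered compound Poisson variable with variance $\lambda\sigma^2k$. Since $\avg{\Delta\hat Z}=0$, we have $\avg{\Delta U^+}=\avg{\Delta U^-}$. Conditioning on $\F_{s+k}$ gives $\avg{\Delta U^-}=\avg{\sum'w}$. From~\eqref{eq:L}, \eqref{eq:early} and~\eqref{eq:Zhat}, we conclude that
\begin{equation}\label{eq:fluct}
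\avg{|\Delta Z-\Gamma|}\le C\sqrt\omega+Ck/\omega=o(\sqrt k).
\end{equation}

\emph{Step 3: convexity.} Take $H$ from Lemma~\ref{lem:H}, and put $B=\Delta H(Y)-H'(Y)\Delta Y$. As $H$ is convex, $H(y+u)-H(y)-H'(y)u$ does not increase when $u$ moves toward $0$. Clip $\Delta Z$ at $\pm M\sqrt k$ and apply Taylor's formula to get
\[
B\ge\frac{H''(Y)}{2\omega^2}\min\{(\Delta Z)^2,M^2k\}-\frac{CM^3k^{3/2}}{\omega^3}.
\]
The minimum is at least $\min\{\Gamma^2,M^2k\}-2M\sqrt k\,|\Delta Z-\Gamma|$. Now use~\eqref{eq:fluct}, the independence of $\Gamma(s)$ and $Y(s)$, the central limit theorem for $\Gamma$, and $\sqrt k=o(\omega)$. Letting $c\to0$ and then $M\to\infty$ gives
\begin{equation}\label{eq:B}
\avg B\ge\frac{\lambda\sigma^2k}{2\omega^2}\big(\avg{H''(Y)}-o(1)\big).
\end{equation}

\emph{Step 4: a price that follows the workload.} Apply Lemma~\ref{lem:price} with $p=\alpha+q$ and $q=\sigma^2H'(Y(s))/(\kappa\omega)$. By~\eqref{eq:expansions} and $g\le V_p$,
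\[
\E[\Delta R+\Delta\V_\alpha\mid\F_s]\le\lambda k\big(\Psi(\alpha)+\varepsilon H'(Y)^2+o(\varepsilon)\big)+\E[q\,\Delta Z\mid\F_s]+Cn(s)/\omega^2 .
\]
We have $q\,\Delta Z=(\sigma^2/\kappa)(\Delta H(Y)-B)$. Take time averages. The terms $\Delta\V_\alpha$ and $\Delta H(Y)$ vanish, and $\avg n/\omega^2=O(1/\omega)=o(k\varepsilon)$. By~\eqref{eq:B} and~\eqref{eq:scales},
\[
\frac{\avg{\Delta R}}{\lambda k}\le\Psi(\alpha)+\varepsilon\avg{H'(Y)^2-H''(Y)}+o(\varepsilon).
\]
By~\eqref{eq:storage}, $c\avg n/\lambda\ge\varepsilon\avg Y-o(\varepsilon)$. Hence~\eqref{eq:L} and Lemma~\ref{lem:H} give
\[
L\ge\varepsilon\avg{H''(Y)-H'(Y)^2+Y}-o(\varepsilon)\ge(a-2\eta-o(1))\varepsilon .
\]
All error terms are uniform over the policy, and $\eta$ is arbitrary.
\end{proof}

\begin{theorem}[Dynamic queue with smooth demand]\label{thm:smooth}
Under (S1)--(S3), the following statements hold as $c\to0$:
\begin{enumerate}
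\item the least loss over all policies satisfies
\[
L^*(c)\sim a\Big(\frac{\sigma^4}{2\kappa}\Big)^{1/3}\Big(\frac c\Lambda\Big)^{2/3},
\]
and so does the loss of Algorithm~\ref{algo:shelve};
\item if all tasks start in the same state $x_0$, then $L^*_{\rm seq}(c)\sim\Lambda^{2/3}L^*(c)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give i). For ii), note that $w(x_0)=1/\lambda$. A sequential policy thus satisfies~\eqref{eq:storage} with $1$ in place of $\Lambda$, and Lemma~\ref{lem:lower} applies with this value. Lemmas~\ref{lem:round} and~\ref{lem:upper} do not use the maximality of $w(x^*)$. We may therefore run the algorithm with $x_0$ in place of $x^*$. Then $\vartheta=1$ and $S=0$, the policy is sequential, and its loss is again that of $\Lambda=1$.
\end{proof}

The theorem can be stated without the penalty rate. Define the \emph{accuracy deficit} of a policy by $e=\Psi(\alpha)-\liminf\E R(T)/(\lambda T)$, and its \emph{delay} by $\limsup\int_0^T\E n\,ds/(\lambda T)$.

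\begin{corollary}[Accuracy--latency law]\label{cor:law}
Under (S1)--(S3), the infimum of the accuracy deficit over policies with delay at most $d$ is
\[
\frac{2a^3}{27}\,\frac{\sigma^4}{\kappa\Lambda^2d^2}\,(1+o(1))\qquad\text{as }d\to\infty .
\]
If all tasks start in the same state, the same holds over sequential policies with $1$ in place of $\Lambda$.
\end{corollary}
\begin{proof}
Write $L^*(c)\sim Ac^{2/3}$. A policy with delay at most $d$ has $e\ge L^*(c)-cd$ for every $c$. The choice $c=(2A/(3d))^3$ gives $e\ge(4A^3/27-o(1))/d^2$, which is the stated value.

Conversely, let $e_c$ and $d_c$ be the deficit and delay of Algorithm~\ref{algo:shelve}. Then $e_c+cd_c\sim Ac^{2/3}$, while $e_c+rcd_c\ge(A-o(1))(rc)^{2/3}$ for each fixed $r>0$. Subtract, and let $r\to1$ from both sides. This gives $d_c\sim\frac23Ac^{-1/3}$ and $e_c\sim\frac13Ac^{2/3}$, which matches the lower bound. The sequential case is identical.
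\end{proof}

\begin{remark}[Notes on task switching]
By~\eqref{eq:fluct}, switching cannot reduce the noise in the workload. Its only effect at leading order is to store the same workload in $\Lambda$ times fewer tasks. Condition (S2) excludes states in which a small change of price switches a large amount of work on or off. A waiting task in such a state carries an option value, which Step 4 of Lemma~\ref{lem:lower} would not control.
\end{remark}

\section{Dynamic queue with a jump in demand}\label{sec:jump}

\subsection{Problem description}

A sigmoidal task is either processed for a substantial time or dropped, so its demand has a jump. We now suppose that the capacity falls inside such a jump. Let $\tau^+=\inf_{p<\alpha}\tau_p$. This is the entrance time of $\bigcup_{p<\alpha}\{V_p=g\}$. Letting $p\uparrow\alpha$ and using right-continuity shows that $\tau^+$, like $\tau_\alpha$, is optimal at price $\alpha$. We assume:
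\begin{itemize}
\item[(J1)] $\lambda\E\tau_\alpha<1<\lambda\E\tau^+$.
\end{itemize}
The equation $\theta=\lambda(1-\E e^{-\theta\tau^+})$ then has a unique positive root $\theta$. The hardest state is now identified by a Laplace transform instead of a mean:
\begin{itemize}
\item[(J2)] A new task visits a state $x^*$ before $\tau^+$ with positive probability, and $z=\E_{x^*}e^{-\theta\tau^+}$ is minimal in the following sense. For each $\eta>0$ and all $p<\alpha$ close enough to $\alpha$, a new task almost surely satisfies $\E_{X_t}e^{-\theta\tau_p}\ge z-\eta$ for all $t<\tau_p$.
\end{itemize}
Note that $0<z<1$.

\subsection{Optimal policy}

The policy has two integer parameters $K$ and $M$, and again works in rounds. A round starts by finishing a shelved task with the rule $\tau^+$. If the shelf is empty, it starts with an idle time of the same law. New tasks are then served in order of arrival until none is left. If the round started with $N<K$ shelved tasks, then each of the first $M$ new tasks is screened: it is shelved if it reaches $x^*$ before $\tau^+$, and is decided at $\tau^+$ otherwise. All other new tasks are decided at $\tau_\alpha$.

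\begin{theorem}[Dynamic queue with a jump in demand]\label{thm:jump}
Under (J1)--(J2),
\[
L^*(c)\sim\frac{c\log(1/c)}{\lambda\log(1/z)}\qquad\text{as }c\to0 .
\]
For each $\eta>0$, the above policy is asymptotically within a factor $1+\eta$ of this value, for a fixed $M$ and a suitable $K$ of order $\log(1/c)$.
\end{theorem}
\begin{proof}
We start with the lower bound. Fix $\zeta\in(0,z)$. For $p<\alpha$ and $\beta>0$, let $\theta'$ be the positive root of $\theta'-\lambda(1-\E e^{-\theta'\tau_p})=\beta$. Then $\theta'\to\theta$ as $p\uparrow\alpha$ and $\beta\downarrow0$. By (J2) and~\eqref{eq:moments}, we can fix $p$ and $\beta$ so that $\E_{X_t}e^{-\theta'\tau_p}\ge\zeta$ for all $t<\tau_p$, almost surely.

Let $\tau_{p,j}$ be the time $\tau_p$ of task $j$. At time $s$, put $W=\sum_{j\text{ present}}(\tau_{p,j}-t_j(s))^+$. Let $T_0$ be the first $u\ge0$ such that
\[
W+1+\sum_{j\text{ arrives in }(s,s+u]}\tau_{p,j}\le u .
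\]
Whatever the policy does, at least one unit of time in $[s,s+T_0]$ is $p$-wasted when $T_0$ is finite. The first passage formula for the M/G/1 workload~\cite{SA:03} states that a busy period with initial work $y$ has Laplace transform $e^{-\theta'y}$ at $\beta$. The terms of $W$ are independent given $\F_s$, so
\[
\E[e^{-\beta T_0}\mid\F_s]=\E[e^{-\theta'(W+1)}\mid\F_s]\ge e^{-\theta'}\zeta^{n(s)} .
\]
For $K\ge1$, choose $k\le CK$ with $e^{-\beta k}\le\frac12e^{-\theta'}\zeta^K$. On $\{n(s)\le K\}$ we then have $\P(T_0\le k\mid\F_s)\ge\frac12e^{-\theta'}\zeta^K$. Therefore, for every $s$,
\[
\E\Big[\frac{\alpha-p}k\big(Q_p(s+k)-Q_p(s)\big)+c\,n(s)\Big]\ge\min\Big\{\frac{\zeta^K}{CK},\,cK\Big\}.
\]
Integrating over $s\in[0,T-k]$ and using Lemma~\ref{lem:price}~ii), we see that $\lambda L$ is at least this minimum. Take $K=(1-\eta)\log(1/c)/\log(1/\zeta)$ with $\eta\in(0,1)$. The minimum equals $cK$ for small $c$. Letting $\eta\to0$ and $\zeta\uparrow z$ proves the lower bound.

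For the upper bound, fix $\theta'\in(0,\theta)$. Put $\zeta=\E_{x^*}e^{-\theta'\tau^+}\in(z,1)$ and $y=1-\theta'/\lambda\in(0,1)$. Since $\theta'<\theta$, we have $\E e^{-\theta'\tau^+}<y$. Consider first a round in which every new task is screened. Let $A_i$ be the number of new tasks waiting, and $J_i$ the number shelved, after $i$ screenings. Freeze both when the round ends. Then $\E y^{A_0}=\zeta$. By the strong Markov property, each screening multiplies $y^{A_i}\zeta^{J_i}$ by a factor with conditional mean
\[
y^{-1}\E\big[e^{-\theta'S}\zeta^{\one\{\text{shelved}\}}\big]=y^{-1}\E e^{-\theta'\tau^+}<1,
\]
where $S$ is the screening time. Since $\P(A_0>0)>0$, Fatou's lemma gives $\E[\zeta^{J_\infty};\text{ the round ends}]<\zeta$. If the round does not end, then $J_\infty=\infty$ almost surely. We can therefore fix $M$ such that $r:=\E\zeta^{J_M-1}<1$.

Now run the policy with this $M$. By (J1), the durations of the rounds have bounded moments, and their means are bounded away from zero. The shelf size is a Markov chain on $\{0,\dots,K+M\}$. In stationarity, $\E\zeta^N\le r\,\E\zeta^N+\zeta^{K-1}$, so $\P(N=0)\le C\zeta^K$.

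Every task is stopped by a rule that is optimal at price $\alpha$ and is chosen independently of its evidence. Hence~\eqref{eq:reward} holds with $p=\alpha$ for each round with $N\ge1$. As in Step 3 of Lemma~\ref{lem:upper}, the accuracy deficit is at most $C\P(N=0)$. The time average of $n$ is at most $K+C$. Thus $\lambda L\le C\zeta^K+c(K+C)$. Take $K=\lceil\log(1/c)/\log(1/\zeta)\rceil$, and note that $\zeta\downarrow z$ as $\theta'\uparrow\theta$.
\end{proof}

\section{Examples}\label{sec:examples}

We now check the conditions and evaluate the constants in three models.

\begin{example}[Drift diffusion model]\label{ex:ddm}
Each task has a hidden hypothesis, which is $H_1$ with probability $\pi_0\in(0,1)$ and $H_0$ otherwise. The evidence is a Brownian motion with drift $\mu$ under $H_1$ and $-\mu$ under $H_0$, and a correct decision earns $1$. Choose the unit of time so that the posterior log-odds $X$ has unit diffusion coefficient. Then
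\[
dX=\tfrac12\tanh(X/2)\,dt+dB,\qquad x_0=\log\frac{\pi_0}{1-\pi_0},\qquad g(x)=\frac1{1+e^{-|x|}},
\]
where $B$ is a standard Brownian motion. The stopping problem is classical~\cite{PS:06}, and we recall its solution.

Let $u(x)=2x\tanh(x/2)$. It\^o's formula gives $\E_xu(X_\tau)=u(x)+\E_x\tau$ for each integrable stopping time. Write $g=\phi\circ u$. Then $\phi'(u(x))=1/(4(x+\sinh x))$ for $x>0$, so $\phi$ is strictly concave. Jensen's inequality gives $\E_xg(X_\tau)\le\phi(u(x)+\E_x\tau)$, with equality for exit times of symmetric intervals. Hence $\tau_p$ is the exit time of $(-\ell_p,\ell_p)$, where $4(\ell_p+\sinh\ell_p)=1/p$, and
\[
\E_x\tau_p=(u(\ell_p)-u(x))^+ .
\]

For every $\lambda>0$, the threshold $\ell=\ell_\alpha$ is determined by $u(\ell)=u(x_0)+1/\lambda$. The last display gives (S1) and (S2). Condition (S3) holds with $x^*=0$, so a task is shelved when its two hypotheses become equally likely. The constants are
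\[
\kappa=\frac{8(\ell+\sinh\ell)^3}{(1+\cosh\ell)^2},\qquad
\Lambda=\lambda u(\ell)=1+2\lambda(2\pi_0-1)\log\frac{\pi_0}{1-\pi_0}.
\]
By Theorem~\ref{thm:smooth}, sequential policies can be asymptotically optimal if and only if $\pi_0=1/2$. The factor $\Lambda^{2/3}$ that they lose is unbounded as $\pi_0\to0$.

For instance, let $5\%$ of the feeds contain a target and let $\lambda=1/4$. Then $\ell\approx4.73$, the limiting accuracy is about $99.1\%$, and $\Lambda\approx2.3$. Near that accuracy, Corollary~\ref{cor:law} shows that the best sequential policy needs about $2.3$ times the delay of Algorithm~\ref{algo:shelve}.
\end{example}

\begin{example}[Sigmoidal performance]
Let $X_t=X_0+t$ with $X_0=0$, and let $g=f$. Here $f$ is increasing and twice continuously differentiable, with $f''>0$ before an inflection point and $f''<0$ after it. This is the dynamic queue of~\cite{SCBL:10}, with the true queue length in place of its expectation. Let $t^\circ$ maximize $(f(t)-f(0))/t$. For $0<p<f'(t^\circ)$, the function $f(t)-pt$ has a unique maximizer $t_p>t^\circ$, satisfying $f'(t_p)=p$, and decreases beyond it. Thus $\tau_p=(t_p-x)^+$ from state $x$.

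If $\lambda t^\circ<1$, then $\alpha=f'(1/\lambda)$. Conditions (S1)--(S3) hold with $\kappa=1/|f''(1/\lambda)|$, $\sigma=1/\lambda$, $x^*=0$ and $\Lambda=1$. If $\lambda t^\circ>1$, then $\alpha=f'(t^\circ)$, and a new task has $\tau_\alpha=0$ and $\tau^+=t^\circ$. Conditions (J1)--(J2) hold with $x^*=0$, because $t_p\downarrow t^\circ$ as $p\uparrow\alpha$. Consequently,
\[
L^*(c)\sim\begin{cases}
a\,\big(|f''(1/\lambda)|/(2\lambda^4)\big)^{1/3}c^{2/3},&\text{if }\lambda t^\circ<1,\\[3pt]
c\log(1/c)/(\lambda\log(1/z)),&\text{if }\lambda t^\circ>1,
\end{cases}
\]
where $z\in(0,1)$ solves $z=e^{-\lambda t^\circ(1-z)}$. In both cases our policies are sequential and choose each duration from the queue length and a count of recent arrivals, so switching brings no gain at leading order.

For $f(t)=1/(1+e^{5-t})$, the function used in~\cite{SCBL:10}, we have $t^\circ\approx6.76$. The leading term of the least loss is about $10.2\,c^{2/3}$ at $\lambda=1/8$, and about $0.62\,c\log(1/c)$ at $\lambda=1/2$.
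\end{example}

\begin{example}[Finitely many evidence states]
Let $X$ be a continuous-time Markov chain on a finite set. An instance is a bounded sequence of noisy binary tests with exponential durations, in the spirit of~\cite{AVS:13}. There are finitely many stopping sets, so $\E\tau_p$ takes finitely many values, and $\tau_p=\tau^+$ for $p$ slightly below $\alpha$. The one-sided derivatives of $\Psi$ at $\alpha$ give $\E\tau_\alpha\le1/\lambda\le\E\tau^+$. Hence (J1) holds unless $1/\lambda$ is one of those values. Condition (J2) holds when $x^*$ minimizes $\E_xe^{-\theta\tau^+}$ over the states that can be visited before $\tau^+$. Theorem~\ref{thm:jump} therefore applies to every such chain, at all but finitely many of the arrival rates for which attention is scarce.
\end{example}

\section{Conclusions}\label{sec:conclusions}

We determined the optimal loss of a decision making queue with Poisson arrivals and free task switching, to leading order in a small latency penalty, under two sets of conditions on a single task. Smooth demand gives a loss of order $c^{2/3}$, and a jump in demand gives a loss of order $c\log(1/c)$. In both cases the operator should keep the hardest tasks in reserve and adjust her stopping rule to the size of that reserve. In the drift diffusion model with unequal priors, this does strictly better than every sequential policy when the penalty is small.

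The results are asymptotic and do not identify the optimal policy at a fixed penalty rate. They do not cover the sigmoidal queue at $\lambda t^\circ=1$, or populations of tasks whose demand is smooth on average but violates (S2). For a human operator, it is also of interest to know how much of the factor $\Lambda$ survives when switching takes time or when shelved evidence is partly forgotten.

\end{document}
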